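# Noise Features and Heads Set the Threshold of Convolved Attention on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph convolutional attention layer (CAT) and its learnable version (L-CAT) score convolved features but average raw ones. We study when one multi-head layer of this kind, with arbitrary sample-independent scores and a linear readout, classifies every node of the three-class contextual stochastic block model of Javaloy et al. We assume edge probabilities $p,q=\Omega(\log^2 n/n)$, with $p/q$ bounded away from one, and expected degree $D\le n^{1/4-\Omega(1)}$.

Although only one direction carries signal, the answer changes abruptly at feature dimension $d_*=2\log n/\log(2e)$. If the dimension or the number of heads is at most $(1-\delta)d_*$, the critical signal-to-noise ratio of CAT has order $\sqrt{\log n/(nq)}$. If the dimension is at least $(1+\delta)d_*$, then $O(\log n)$ heads lower it to order $\sqrt{\log n}/D$, which no two-hop classifier can beat. Thus the known guarantee for CAT is optimal for few heads when $p=O(q)$, is false for one head when $q=o(p)$, and improves by a factor of order $\sqrt D$ given enough heads and noise features. These results come from a phase boundary with exact constants, which also covers L-CAT. With a suitable interpolation parameter, L-CAT reaches the two-hop rate with a constant number of heads in dimension two.

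## 1 Introduction

Graph convolutional networks (GCNs) and graph attention networks (GATs) differ in how a node weighs its neighbors (Kipf & Welling, 2017; Veličković et al., 2018). Javaloy et al. (2023) combined the two. Their CAT layer computes attention scores from convolved features, and their L-CAT layer learns how much convolution to use. On a block model whose classes are not linearly separable, they gave a sufficient signal-to-noise ratio for CAT to classify all nodes. For expected degree $D$ and edge probabilities with ratio bounded away from one, it has order $\sqrt{\log n/D}$.

This is the rate of a one-hop average, yet the scores of CAT see nodes two hops away. It is natural to ask whether the layer can use that information. The obstacle is that scores reach the output only by reweighting raw features, about which they know very little.

In this work, we measure this obstacle exactly on sparse graphs, for layers with a linear readout and sample-independent parameters. Let $\theta$ be the signal-to-noise ratio, $d$ the feature dimension, and $\lambda\in(0,1]$ the fixed weight of the convolution inside the score, so that CAT has $\lambda=1$. Suppose that $\theta=\omega(\sqrt{\log n}/D)$, and allow a large enough multiple of $\log n$ heads. Under Assumption 1 below, the boundary between success and failure is

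$$d\,(\lambda^{-2}+\log 2)+\kappa\,\theta^2=2\log n, \tag{1}$$

where $\kappa$ is explicit and of the order of the number of inter-class edges at a node. Our lower bound holds for all score functions, and with $H$ heads it holds with $\min(H,d)$ in place of $d$.

Equation (1) says that pure-noise features can substitute for signal. It also gives the interpolation parameter of L-CAT a precise role: in the weak-signal regime of Corollary 4, the least sufficient number of heads is $\Theta(1+\lambda^2\log n)$.

## 2 Preliminaries

**Data model.** We use the contextual stochastic block model (CSBM; Deshpande et al., 2018) in the three-class form of Javaloy et al. (2023). Labels $\epsilon_1,\dots,\epsilon_n$ are independent and uniform on $\{-1,0,1\}$, and $C_k=\{i:\epsilon_i=k\}$. Given the labels, the features $X_i\sim\mathcal N(\epsilon_i\mu,\sigma^2I_d)$ and the edges are all independent. An edge has probability $p$ within a class and $q$ across classes. Let $N_i$ be the set of neighbors of $i$, and put $N_i^*=N_i\cup\{i\}$ and $D_i=|N_i|$. Define

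$$\theta=\frac{\|\mu\|}{\sigma},\qquad D=\frac{n(p+2q)}3,\qquad \Gamma=\frac{p-q}{p+2q},$$

$$\kappa_0=\frac{2nq}{3},\qquad \kappa_{\pm1}=\frac{nq}{3}\cdot\frac{5p+q}{p+2q},\qquad \kappa=\max(\kappa_0,\kappa_1).$$

Each $\kappa_k$ lies in $[nq/6,\,5nq/3]$. Logarithms are natural, and "w.h.p." means with probability $1-o(1)$.

**Assumption 1.** $p,q=\Omega(\log^2n/n)$, $\;D\le n^{1/4-\Omega(1)}$, and $|\Gamma|=\Omega(1)$.

**Convolved attention.** For $\lambda\in[0,1]$, the *key* of node $i$ is

$$\tilde X_i=\frac{X_i+\lambda\sum_{j\in N_i}X_j}{1+\lambda D_i}.$$

An *$H$-head layer* has measurable scores $\Psi_h:\mathbb R^d\times\mathbb R^d\to\mathbb R$, value vectors $w_h\in\mathbb R^d$ and a bias $b$. Its output is

$$o_i=b+\sum_{h=1}^H\sum_{j\in N_i^*}\gamma^h_{ij}\,w_h^\top X_j,\qquad \gamma_{ij}^h=\frac{\exp\Psi_h(\tilde X_i,\tilde X_j)}{\sum_{\ell\in N_i^*}\exp\Psi_h(\tilde X_i,\tilde X_\ell)}. \tag{2}$$

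This covers concatenated or averaged heads followed by a linear classifier. It is L-CAT with $\lambda_2=\lambda$ and with $\lambda_1$ absorbed into the scores. The case $\lambda=1$ is CAT.

The parameters may depend on $(n,d,p,q,\mu,\sigma)$, but not on the sample. The layer *separates* if, for every node $i$, we have $o_i<0$ exactly when $i\in C_0$. Otherwise it *fails*.

## 3 Previous work

Baranwal et al. (2021; 2023) quantified how convolutions improve separability in the CSBM. For two classes and $np\ge\log^3n$, the results of Wang et al. (2024) show that two corrected convolutions attain the rate $\sqrt{\log n}/D$ on sparse graphs. Ma et al. (2025) lowered the two-class threshold for attention by stacking layers. So the two-hop rate itself is familiar. Our question is when a single attention layer can realize it on a task that is not linearly separable.

Our construction uses the fact that a sum of softmax heads is a rational function of averages. The same fact underlies recent head-count bounds for Boolean functions (Hsu & Xu, 2026; Rajaraman et al., 2026). Subtracting heads to cancel the uniform part of the softmax appears in von Oswald et al. (2023). Our lower bound ends with a change of measure and a second-moment argument, as is common for exact recovery (see Abbe et al., 2016).

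### 3.1 On the known limits of one attention layer

In the two-class model, Fountoulakis et al. (2023) showed that no GAT score separates intra-class from inter-class edges at weak signal. They also proved a node classification lower bound for attention that is independent of the features.

The closest result to ours is the corollary on CAT in Javaloy et al. (2023, §4). It states that, if $p,q=\Omega(\log^2n/n)$, one head separates w.h.p. when

$$\theta=\omega\Big(\sqrt{\tfrac{(p+2q)\log n}{n(p-q)^2}}\Big)=\omega\Big(\sqrt{\tfrac{\log n}{\Gamma^2D}}\Big). \tag{3}$$

We know of no published lower bound for CAT or L-CAT, nor of a threshold for them that depends on $d$ or $H$.

## 4 Convolved attention: hurdles and benefits of many heads

The coefficients of each head sum to one, so (2) can be written as

$$o_i=\Big(b+\sum_hw_h^\top\tilde X_i\Big)+\sum_h\sum_{j\in N_i^*}\gamma^h_{ij}\,w_h^\top(X_j-\tilde X_i).$$

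The first term is a linear classifier, which cannot cut out the middle class. To control the sign of the second term, the scores must predict the differences $X_j-\tilde X_i$ from the keys. Even in a pure-noise coordinate they can do so a little, because $X_j$ occurs in its own key and $X_i$ occurs in the key of every neighbor. These two effects produce the terms $\lambda^{-2}$ and $\log2$ in (1).

The following theorems make this precise. In all statements $\delta\in(0,1)$ is fixed. The proofs are in Appendix A.

**Theorem 1.** *Under Assumption 1, there is a constant $c_*>0$ such that every $H$-head layer fails w.h.p. in each of the following cases:*

*(a) $\lambda\in(0,1]$ and $\min(H,d)\,(\lambda^{-2}+\log2)+\kappa\theta^2\le(2-\delta)\log n$;*

*(b) $\theta\le c_*\sqrt{\log n}/D$.*

*Part (b) holds for any classifier that sees only the nodes within distance two, with their features and the edges among them.*

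**Theorem 2.** *Suppose that Assumption 1 holds, $(4\log n)^{-1/2}\le\lambda\le1$, and $\theta=\omega(\sqrt{\log n}/D)$. If an integer $0\le r\le d-1$ satisfies*

$$r\,(\lambda^{-2}+\log2)+\kappa\theta^2\ge(2+\delta)\log n,$$

*then some layer with $O(r+1)$ heads separates w.h.p.*

For fixed $\lambda$, the difference between $d$ and $d-1$ is immaterial, so the two theorems give the boundary (1). For CAT they yield a jump in the critical signal.

**Corollary 3.** *Suppose that Assumption 1 holds and $\lambda=1$. Let $d_*=2\log n/\log(2e)\approx1.18\log n$.*

*(i) If $\min(H,d)\le(1-\delta)d_*$, every layer fails w.h.p. when $\theta\le\sqrt{\delta\log n/(nq)}$. One head suffices when $\theta=\omega(\sqrt{\log n/(nq)})$.*

*(ii) If $d\ge(1+\delta)d_*$, then $O(\log n)$ heads suffice when $\theta=\omega(\sqrt{\log n}/D)$. No number of heads suffices when $\theta\le c_*\sqrt{\log n}/D$.*

When $p=O(q)$ we have $nq=\Theta(D)$. Part (i) then shows that (3) is optimal for few heads, and part (ii) improves it by a factor of order $\sqrt D$.

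When $q=o(p)$, part (i) shows that (3) is not sufficient for one head. For example, take $p=n^{-4/5}$, $q=\log^2n/n$ and $\theta=1/\log n$. Then (3) holds, but every one-head CAT layer fails w.h.p. The gap in the earlier argument is that the nodes of $C_{-1}$ attend only to their roughly $nq/3$ neighbors in $C_1$, so their outputs are noisier than (3) allows.

## 5 L-CAT: Interpolation replaces heads

Lowering $\lambda$ makes each raw feature more visible in its own key, so each head becomes more effective.

**Corollary 4.** *Suppose that Assumption 1 holds and $\theta=\omega(\sqrt{\log n}/D)$.*

*(i) If $d\ge2$ and $\lambda=(3\log n)^{-1/2}$, a constant number of heads suffices to separate w.h.p.*

*(ii) If $(4\log n)^{-1/2}\le\lambda\le1$, $d\ge3\lambda^2\log n+2$ and $\theta\le\sqrt{\log n/(2nq)}$, the least number of heads that separates w.h.p. is $\Theta(1+\lambda^2\log n)$.*

In dimension two, therefore, L-CAT attains the two-hop rate, while CAT needs a signal larger by a factor $\Omega(\sqrt D)$, however many heads it has.

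## 6 Conclusions and future work

On sparse block models, we found that convolved attention with a linear readout is limited by how well its scores can steer its output, and we located this limit exactly.

Several questions remain. The critical dimension is sharp, but the critical number of heads is determined only up to a constant factor. Our results do not cover dense graphs, such as those in the synthetic experiments of Javaloy et al. (2023), and Theorem 1(a) does not cover nonlinear readouts. Finally, Theorem 2 is an existence result that relies on cancellation between heads with large value vectors. We do not claim that training finds these weights.

# Appendix

## A Theoretical results

We take $\sigma=1$ and work under Assumption 1. Except in the proof of Theorem 1(b), we have $(4\log n)^{-1/2}\le\lambda\le1$, and hence $\lambda\sqrt D\to\infty$. Note also that $\kappa\to\infty$ and $\kappa=O(D)$.

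All estimates are uniform over the nodes. Vector errors are measured in Euclidean norm, and $\|\cdot\|$ is the operator norm for matrices. We write $e_j$ for the standard basis of $\mathbb R^n$ and $\mathbf 1_A$ for the indicator vector of a set $A$.

### A.1 The graph event

**Definition 1.** Let $\mathcal E$ be the event that the labels and the graph satisfy the following.

1. For all $i$ and $k$, $|N_i\cap C_k|=m+O(\sqrt{m\log n})$, where $m=np/3$ if $k=\epsilon_i$ and $m=nq/3$ otherwise.
2. Any two distinct nodes have at most three common neighbors.
3. For all $i,i'$, possibly equal, at most $D$ nodes outside $N_i^*\cup N_{i'}^*$ have two or more neighbors in $N_i\cup N_{i'}$.
4. Each class has at least $n/4$ nodes that lie on no cycle of length three or four.

**Lemma 5.** *The event $\mathcal E$ holds w.h.p.*

*Proof.* Item 1 follows from Bernstein's inequality and a union bound. All edge probabilities are at most $3D/n$, so item 2 fails with probability $O(n^6(D/n)^8)=o(1)$.

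For item 3, condition on the labels and on the edges at $i$ and $i'$, with $|N_i\cup N_{i'}|\le4D$. The count is then a sum of independent indicators with total mean $O(D^4/n)=o(1)$. It exceeds $D$ with probability at most $e^{-D}$, and a union bound applies.

Item 4 holds because the expected number of short cycles is $O(D^4)=o(n)$. ∎

We now fix labels and a graph in $\mathcal E$. For $g\in\mathbb R^n$, let $\bar g_i$ be the average of $g$ over $N_i^*$, and let

$$\tilde g_i=\langle a_i,g\rangle,\qquad a_i=\frac{e_i+\lambda\mathbf 1_{N_i}}{1+\lambda D_i}.$$

Let $M_i$ be the $n\times n$ matrix with row $a_j^\top$ for $j\in N_i^*$ and zero rows elsewhere. Define

$$c_i=\sum_{j\in N_i^*}a_j,\qquad u_i=\frac1D\sum_{j\in N_i}\mathbf 1_{N_j\setminus\{i\}},\qquad v_i=\theta\sum_{j\in N_i^*}(\epsilon_j-\bar\epsilon_i)e_j,$$

$$B_i=\frac1{\lambda D}\sum_{j\in N_i}e_j\big(\lambda^{-1}e_j+\mathbf 1_{N_j\setminus\{i\}}\big)^\top,\qquad R_i=e_i(e_i+u_i)^\top .$$

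**Lemma 6.** *On $\mathcal E$, the following hold.*

*(a) Both $\bar\epsilon_i$ and $\tilde\epsilon_i$ equal $\Gamma\epsilon_i+O(\sqrt{\kappa\log n}/D)$, and $\|v_i\|^2=(1+o(1))\kappa_{\epsilon_i}\theta^2$.*

*(b) $\|a_i\|$ and $\|M_i\|$ are $O(D^{-1/2})$, and $\|B_i\|=o(1)$.*

*(c) $\operatorname{tr}B_i$ and $\|B_i\|_F^2$ equal $(1+o(1))\lambda^{-2}$. Moreover, $\operatorname{tr}(B_iB_{i'})=o(\lambda^{-2})$ for all $i,i'$, and $\operatorname{tr}(B_iB_{i'}^\top)=o(\lambda^{-2})$ for $i\ne i'$.*

*(d) $\|u_i\|_\infty\le3/D$, $\|u_i\|=1+o(1)$, and $c_i=e_i+u_i+o(1)$. For $i\ne i'$, $\langle u_i,u_{i'}\rangle=o(1)$.*

*Proof.* (a) Item 1 gives $\sum_{j\in N_i}(\epsilon_j-\epsilon_i)=-nq\,\epsilon_i+O(\sqrt{nq\log n})$. Dividing by $D_i+1$ gives $\bar\epsilon_i-\epsilon_i$, and dividing by $D_i+\lambda^{-1}$ gives $\tilde\epsilon_i-\epsilon_i$. Both divisors equal $D+O(\sqrt{D\log n})$, and $\Gamma=1-nq/D$. This proves the first claim. For the second, use

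$$\sum_{j\in N_i^*}(\epsilon_j-\bar\epsilon_i)^2=\sum_{j\in N_i}(\epsilon_j-\epsilon_i)^2-(D_i+1)(\bar\epsilon_i-\epsilon_i)^2 .$$

Up to $o(nq)$, this is $2nq/3$ if $\epsilon_i=0$, and $5nq/3-(nq)^2/D=\kappa_1$ otherwise.

(b) By item 2, the Gram matrix of the vectors $\mathbf 1_{N_j}$, $j\in N_i^*$, has row sums $O(D)$. The matrix with these rows therefore has norm $O(\sqrt D)$, also after deleting a column. The claims follow from $1+\lambda D_j=(1+o(1))\lambda D$ and $\lambda\sqrt D\to\infty$.

(c) The diagonal of $B_i$ has $D_i$ entries equal to $1/(\lambda^2D)$, so its squared Frobenius norm is $o(\lambda^{-2})$. Off the diagonal there are $(1+o(1))D^2$ nonzero entries, each equal to $1/(\lambda D)$. In each of the two mixed traces, only $O(D)$ off-diagonal products are nonzero. Indeed, each $j\in N_i\setminus\{i'\}$ has at most three neighbors in $N_{i'}$, and $|N_i\cap N_{i'}|\le3$ when $i\neq i'$.

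(d) For $\ell\ne i$, the $\ell$-th entry of $u_i$ is $|N_i\cap N_\ell|/D\le3/D$. The entries sum to $(1+o(1))D$. By item 3, all but $O(D)$ of the nonzero entries equal $1/D$, so $\|u_i\|=1+o(1)$.

A node in the supports of both $u_i$ and $u_{i'}$ lies in $N_i^*\cup N_{i'}^*$, or is adjacent to $N_i\cap N_{i'}$, or is counted in item 3. There are $O(D)$ such nodes, so $\langle u_i,u_{i'}\rangle=O(1/D)$.

Finally, for $j\in N_i$ write $a_j=(e_j+\lambda e_i+\lambda\mathbf 1_{N_j\setminus\{i\}})/(1+\lambda D_j)$. Summed over $j$, the three terms give $o(1)$, $e_i+o(1)$ and $u_i+o(1)$. Since $\|a_i\|=o(1)$, the formula for $c_i$ follows. ∎

### A.2 A Laplace transform

Both theorems rest on one Gaussian computation. Call a matrix $E$ *negligible* if

$$\|E\|=o(1),\qquad\|E\|_F=o(\lambda^{-1}),\qquad\operatorname{tr}E=o(\lambda^{-2}).$$

Matrices of bounded rank and norm $o(1)$ are negligible. So is $\Delta B_i$ when $\Delta$ is diagonal with $\|\Delta\|=o(1)$.

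**Lemma 7.** *Let $\theta\ge0$, let $\xi\sim\mathcal N(0,I_n)$, and let $\mathcal S$ be a set of one or two nodes. For $i\in\mathcal S$, let*

$$T_i=\xi^\top(B_i+R_i+E_i)\xi+\langle v_i',\xi\rangle+m_i,$$

*where $E_i$ is negligible, $\|v_i'-v_i\|=o(\sqrt\kappa\,\theta)$, and $m_i=(1+o(1))\kappa_{\epsilon_i}\theta^2$. When $\theta=0$, the last two terms are absent. Then, for $t\in[-1/4,2]$,*

$$\log\mathbb E\,e^{-t\sum_{i\in\mathcal S}T_i}=-\sum_{i\in\mathcal S}\Big[\big(t-\tfrac{t^2}2\big)\big(\lambda^{-2}+\kappa_{\epsilon_i}\theta^2\big)+\tfrac12\log(1+2t-t^2)\Big]+o(\lambda^{-2}+\kappa\theta^2).$$

*Proof.* For symmetric $K$ with $I+K\succ0$,

$$\log\mathbb E\,e^{-\frac12\xi^\top K\xi-\langle v,\xi\rangle}=-\tfrac12\log\det(I+K)+\tfrac12v^\top(I+K)^{-1}v. \tag{4}$$

We apply this with $v=t\sum_i v_i'$ and $K=B+R$, where

$$B=t\sum_i(B_i+E_i+B_i^\top+E_i^\top),\qquad R=t\sum_i(R_i+R_i^\top).$$

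By Lemma 6(d), the vectors $e_i,u_i$, $i\in\mathcal S$, are asymptotically orthonormal. So, up to an error of norm $o(1)$, $R$ acts as $t\left(\begin{smallmatrix}2&1\\1&0\end{smallmatrix}\right)$ on $|\mathcal S|$ orthogonal planes and as zero on their complement. The eigenvalues $1+t(1\pm\sqrt2)$ exceed $1/6$ on our range of $t$, and their product is $1+2t-t^2$.

Since $\|B\|=o(1)$, the matrix $I+K$ is uniformly positive definite. As $R$ has rank at most four,

$$\det(I+K)=\det(I+B)\det\big(I+(I+B)^{-1}R\big)=\det(I+B)\big((1+2t-t^2)^{|\mathcal S|}+o(1)\big).$$

By Lemma 6(c),

$$\log\det(I+B)=\operatorname{tr}B-(\tfrac12+o(1))\|B\|_F^2=|\mathcal S|(2t-t^2)\lambda^{-2}+o(\lambda^{-2}).$$

The vector $v_i$ has $O(D)$ nonzero entries, each of size at most $2\theta$. Hence its inner product with any $e_\ell$ or $u_\ell$ is $O(\theta)$. Also $\langle v_i,v_{i'}\rangle=O(\theta^2)$ for $i\ne i'$, by item 2. As $\kappa\to\infty$, we get $\|Kv\|=o(\sqrt\kappa\,\theta)$, and so

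$$v^\top(I+K)^{-1}v=t^2\sum_i\kappa_{\epsilon_i}\theta^2+o(\kappa\theta^2).$$

Substituting into (4) and adding $-t\sum_i m_i$ proves the lemma. ∎

### A.3 A hard regime for every score

We construct a reflection of the features that leaves the attention coefficients at a node unchanged and flips the values that they average.

Let $i$ lie on no cycle of length three or four. Then the sets $N_j\setminus\{i\}$, $j\in N_i$, are disjoint from each other and from $N_i^*$. For $g\in\mathbb R^n$, put $g_j^\circ=g_j-\tilde g_i$, and define a linear map $\Pi=\Pi_i$ by

$$(\Pi g)_j=g_j^\circ\quad(j\in N_i^*),\qquad (\Pi g)_\ell=-\frac{\lambda^{-1}g_j^\circ+g_i^\circ}{D_j-1}\quad(j\in N_i,\ \ell\in N_j\setminus\{i\}),$$

with all other entries zero. Substitution shows that $\langle a_j,\Pi g\rangle=0$ for every $j\in N_i^*$. In particular, $\Pi^2=\Pi$. The kernel of $\Pi$ consists of the vectors that are constant on $N_i^*$, and Lemma 6(b) gives $\|\Pi\|=O(1)$.

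The map $\tau=I-2\Pi$ is therefore a volume-preserving involution, and

$$\widetilde{(\tau g)}_j=\tilde g_j,\qquad(\tau g)_j=2\tilde g_i-g_j\qquad(j\in N_i^*). \tag{5}$$

**Lemma 8.** *Let $g=\nu+\xi$ with $\nu=\theta\epsilon$ and $\xi\sim\mathcal N(0,I_n)$, and let $f$ be the density of $g$. Then $\frac12\log\big(f(g)/f(\tau g)\big)$ has the form of $T_i$ in Lemma 7.*

*Proof.* The expression equals

$$\tfrac14\big(\|\xi-2\Pi g\|^2-\|\xi\|^2\big)=\|\Pi\nu\|^2+\langle\Pi\nu,(2\Pi-I)\xi\rangle+\langle\Pi\xi,\Pi\xi-\xi\rangle .$$

*Constant and linear terms.* On $N_i^*$, the vector $\Pi\nu$ equals $v_i+\theta(\bar\epsilon_i-\tilde\epsilon_i)\mathbf 1_{N_i^*}$. By Lemma 6(a), the correction has squared norm $O(\kappa\theta^2\log n/D)$. Outside $N_i^*$, the squared norm of $\Pi\nu$ is $O(\kappa\theta^2/(\lambda^2D)+\theta^2)$. Hence $\Pi\nu=v_i+o(\sqrt\kappa\,\theta)$.

Since $v_i$ is supported on $N_i^*$ and sums to zero, $\langle v_i,(2\Pi-I)\xi\rangle=\langle v_i,\xi\rangle$. Together with $\|\Pi\|=O(1)$, this gives the required constant and linear terms.

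*Quadratic term.* We have $\xi_i^\circ+\lambda\sum_{j\in N_i}\xi_j^\circ=0$. So the coordinates in $N_i^*$ contribute

$$-\tilde\xi_i\sum_{j\in N_i^*}\xi_j^\circ=(\lambda^{-1}-1)\,\tilde\xi_i\,\xi_i^\circ .$$

This form has rank one and norm $O(1/(\lambda\sqrt D))$, so it is negligible.

Put $Z_j=\sum_{\ell\in N_j\setminus\{i\}}\xi_\ell$ and $\psi=\xi_i-(1+\lambda^{-1})\tilde\xi_i$, so that $\lambda^{-1}\xi_j^\circ+\xi_i^\circ=\lambda^{-1}\xi_j+\psi$. The remaining coordinates contribute

$$\sum_{j\in N_i}\frac{(\lambda^{-1}\xi_j+\psi)(\lambda^{-1}\xi_j+\psi+Z_j)}{D_j-1}=\sum_{j\in N_i}\frac{\xi_j(\lambda^{-1}\xi_j+Z_j)}{\lambda(D_j-1)}+\psi\sum_{j\in N_i}\frac{\psi+Z_j+2\lambda^{-1}\xi_j}{D_j-1}.$$

The first sum is the quadratic form of $B_i$ with rows rescaled by $1+o(1)$. The second term is a product of linear forms with coefficient vectors $e_i+o(1)$ and $e_i+u_i+o(1)$. The total is thus the form of $B_i+R_i$ plus a negligible matrix. ∎

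**Proof of Theorem 1(a).** Let $W$ be the span of the value vectors, and let $r=\dim W\le\min(H,d)$. If $r=0$, the output is constant and the layer fails w.h.p. Otherwise the hypothesis gives $\lambda^{-2}\le2\log n$.

Condition on labels and a graph in $\mathcal E$, and on the feature components orthogonal to $W$. In a suitable orthonormal basis of $W$, the remaining data are $r$ independent vectors in $\mathbb R^n$. One has law $\mathcal N(\theta'\epsilon,I)$ with $0\le\theta'\le\theta$, and the others are standard Gaussian. Let $\mathbb P$ and $f$ be their joint law and density.

Put $w=\sum_hw_h$. If $b\ge0$, let $k=0$. If $b<0$, choose $k\in\{-1,1\}$ with $k\Gamma\,w^\top\mu\le0$. Let $\mathcal R\subseteq C_k$ be the set of nodes from item 4. We show that w.h.p. some node of $\mathcal R$ is misclassified.

For $i\in\mathcal R$, apply $\tau$ to all $r$ vectors, and let $U_i=\frac12\log(f/(f\circ\tau))$. By Lemmas 7 and 8, for every $\mathcal S\subseteq\mathcal R$ of size one or two and every $t\in[0,1]$,

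$$\log\mathbb E\,e^{-t\sum_{i\in\mathcal S}U_i}=-|\mathcal S|\Lambda(t)+o(\log n), \tag{6}$$

where

$$\Lambda(t)=\big(t-\tfrac{t^2}2\big)\big(r\lambda^{-2}+\kappa_k\theta'^2\big)+\tfrac r2\log(1+2t-t^2).$$

The hypothesis gives $\Lambda(1)\le(1-\delta/2)\log n$. It also gives $\Lambda(1)-\Lambda(1-s)\le2s^2\log n$ for $s\in[0,1]$.

*Step 1: a measure under which node $i$ is often misclassified.* Let $\mathbb Q_i$ have density proportional to $e^{-U_i}f=\sqrt{f\cdot(f\circ\tau)}$. This measure is invariant under $\tau$.

By (5), $\tau$ changes no attention coefficient at $i$, and

$$o_i+o_i\circ\tau=2L_i,\qquad\text{where } L_i=b+w^\top\tilde X_i .$$

Call $L_i$ *wrong* if it would misclassify $i$ when used as the output. In that case at least one of $o_i$ and $o_i\circ\tau$ misclassifies $i$. Hence

$$\mathbb Q_i(i\text{ is misclassified})\ge\tfrac12\,\mathbb Q_i(L_i\text{ is wrong}).$$

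Consider one of the $r$ vectors $g$, with mean $\nu$ under $\mathbb P$. By the parallelogram law, its density under $\mathbb Q_i$ is proportional to

$$\exp\big(-\tfrac12\|(I-\Pi)g-\nu\|^2-\tfrac12\|\Pi g\|^2\big).$$

So $(I-\Pi)g$ is a standard Gaussian on $\ker\Pi$, centered at the orthogonal projection of $\nu$. Its common value on $N_i^*$ is $\tilde g_i$, which therefore has law $\mathcal N(\bar\nu_i,1/(D_i+1))$. Consequently, under $\mathbb Q_i$,

$$L_i\sim\mathcal N\big(b+\bar\epsilon_i\,w^\top\mu,\ \|w\|^2/(D_i+1)\big).$$

By Lemma 6(a) and $\kappa\theta^2\le2\log n$, the mean differs from $b+k\Gamma w^\top\mu$ by $O(\|w\|\log n/D)$. This is $O(1)$ standard deviations, because $D=\Omega(\log^2n)$. By the choice of $k$, the number $b+k\Gamma w^\top\mu$ is wrong. Thus

$$\mathbb Q_i(i\text{ is misclassified})=\Omega(1).$$

*Step 2: returning to $\mathbb P$.* Fix a small $\eta>0$. By (6) and Markov's inequality with $s=\eta/4$,

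$$\mathbb Q_i(U_i>\eta\log n)\le n^{-s\eta+2s^2+o(1)}=o(1).$$

The lower tail is the same, since $U_i\circ\tau=-U_i$. Let $\mathcal F_i$ be the event that $i$ is misclassified and $|U_i|\le\eta\log n$. Then $\mathbb Q_i(\mathcal F_i)=\Omega(1)$, and

$$\mathbb P(\mathcal F_i)=\mathbb E[e^{-U_i}]\;\mathbb E_{\mathbb Q_i}[e^{U_i}\mathbf 1_{\mathcal F_i}]\ge e^{-\Lambda(1)}n^{-\eta-o(1)}.$$

*Step 3: the second moment.* For $i\ne i'$, (6) gives

$$\mathbb P(\mathcal F_i\cap\mathcal F_{i'})\le n^{2\eta}\,\mathbb E\,e^{-U_i-U_{i'}}\le e^{-2\Lambda(1)}n^{2\eta+o(1)}.$$

The event $\mathcal F_i$ depends only on features within distance two of $i$. So $\mathcal F_i$ and $\mathcal F_{i'}$ are independent for all but $O(nD^4)$ pairs. Since $|\mathcal R|\ge n/4$, Chebyshev's inequality gives

$$\mathbb P(\text{no }\mathcal F_i\text{ occurs})\le n^{-\delta/2+\eta+o(1)}+D^4\,n^{-1+4\eta+o(1)}.$$

This is $o(1)$ for small $\eta$, by Assumption 1. ∎

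**Proof of Theorem 1(b).** Sample an Erdős–Rényi graph $G'$ with edge probability $\max(p,q)$, independently of the labels. Obtain the CSBM graph by deleting its edges independently, with the appropriate label-dependent probabilities.

W.h.p. $G'$ has maximum degree at most $4D$. Condition on such a $G'$. Greedily choose $\Omega(n/D^4)=n^{\Omega(1)}$ nodes whose balls of radius two in $G'$ are disjoint. The events that these nodes are misclassified are independent.

Let $\mathbb P_0$ be the model with $\mu$ replaced by zero, and keep the same classifier. By symmetry among the three labels, under $\mathbb P_0$ each $\epsilon_i$ is uniform given the graph and the features. So $i$ is misclassified with $\mathbb P_0$-probability at least $1/3$.

A ball has at most $17D^2$ nodes. On it, the likelihood ratio $d\mathbb P_0/d\mathbb P$ has second moment at most $e^{17D^2\theta^2}$ under $\mathbb P$. By the Cauchy–Schwarz inequality,

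$$\mathbb P(i\text{ is misclassified})\ge\tfrac19\,n^{-17c_*^2}.$$

For small $c_*$, one of the chosen nodes is therefore misclassified w.h.p. ∎

### A.4 A solution with many heads

For scalar quantities indexed by $N_i^*$, write

$$\operatorname{Cov}_i(z,y)=\frac1{D_i+1}\sum_{j\in N_i^*}z_j(y_j-\bar y_i).$$

**Lemma 9.** *Let $\phi=(\phi^1,\phi^2,\phi^3)$ be a measurable function of a pair of keys, let $w\in\mathbb R^d$, and let $F$ be a polynomial of degree at most four in three variables. At node $i$, put $\phi_j=\phi(\tilde X_i,\tilde X_j)$ and $y_j=w^\top X_j$, and let $\bar\phi_i$ be the average of $\phi_j$ over $N_i^*$. There is a sequence of layers with $O(1)$ heads whose output at every node $i$ converges, for every input, to*

$$\sum_{m=1}^3\partial_mF(\bar\phi_i)\operatorname{Cov}_i(\phi^m,y).$$

*Proof.* The expression is linear in $F$. Polynomials of degree at most four are spanned by the constants and finitely many powers of linear forms. So it suffices to treat a scalar $\phi$ and $F(\phi)=\phi^m$ with $1\le m\le4$.

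Use the score $\log\max(1+s\phi_j,1/2)$ and the value vector $w$. For a given input and all small $|s|$, this head returns

$$\bar y_i+\frac{s\operatorname{Cov}_i(\phi,y)}{1+s\bar\phi_i}.$$

The $m$-th derivative at $s=0$ is $(-1)^{m-1}m!\,\bar\phi_i^{\,m-1}\operatorname{Cov}_i(\phi,y)$, which is a constant multiple of the target. This derivative is the limit of $m$-th difference quotients. Each quotient is a linear combination of $m+1$ heads, and its coefficients can be absorbed into the value vectors. ∎

For each $n$, pointwise convergence implies convergence in probability. We may therefore work with the limits in Lemma 9, at the cost of a total error of at most $1$ at every node, with probability at least $1-1/n$.

**Proof of Theorem 2.** By decreasing $r$, we may assume that $r\lambda^{-2}\le7\log n$. Let $\alpha=\min\{1,\sqrt{3\log n/(\kappa\theta^2)}\}$, and let $x_j=\alpha\,\mu^\top X_j/\|\mu\|$. From now on, write $\theta$ for $\alpha\theta$. The hypotheses remain true, and we have

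$$x=\theta\epsilon+\alpha\xi,\qquad\xi\sim\mathcal N(0,I_n),\qquad\kappa\theta^2\le3\log n.$$

Let $y^1,\dots,y^r\in\mathbb R^n$ be the features in $r$ orthonormal directions orthogonal to $\mu$. These are standard Gaussian vectors, independent of each other and of $x$. Put $z_j=\tilde x_j/(\Gamma^2\theta)$.

Call a node *active* if $\kappa_{\epsilon_i}=\kappa$. If $p>q$, the active nodes are those of $C_{-1}\cup C_1$, and we set $S(z)=z^2$. If $p<q$, they are those of $C_0$, and we set $S(z)=1-z^2$. In both cases, $S(\epsilon_i)$ is the indicator that $i$ is active.

*Step 1: the layer.* Apply Lemma 9 once with values $x$, with $\phi_j=z_j$, and with $F'=D\Gamma\theta S$. Then apply it for each $y\in\{y^1,\dots,y^r\}$, with values $y$ and

$$\phi_j=\big(z_j,\ \tilde y_j,\ \mathbf 1\{\tilde X_j=\tilde X_i\}\big),\qquad F(z,s,\iota)=D\,S(z)\,s\,(\lambda^{-1}-1+D\iota).$$

This uses $O(r+1)$ heads. On $\mathcal E$, the vectors $a_j$ are distinct, so the indicator almost surely equals $\mathbf 1\{j=i\}$.

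Put $\beta_i=D/(D_i+1)=1+o(1)$ and $\rho_i=\beta_i(\lambda^{-1}-1+\beta_i)=(1+o(1))\lambda^{-1}$. The sum of the limiting outputs is

$$S(\bar z_i)\,T_i+S'(\bar z_i)\,V_i,\qquad T_i=T_i^0+\sum_{h=1}^rT_i(y^h), \tag{7}$$

where

$$T_i^0=\beta_i\Gamma^{-1}\sum_{j\in N_i^*}\tilde x_j(x_j-\bar x_i),$$

$$T_i(y)=\rho_i\sum_{j\in N_i^*}\tilde y_j(y_j-\bar y_i)+\beta_i^2\langle c_i,y\rangle(y_i-\bar y_i),$$

$$V_i=\rho_i\sum_{h=1}^r\langle c_i,y^h\rangle\operatorname{Cov}_i(z,y^h).$$

We show that $\bar z_i$ identifies the class, that $T_i$ is reliably positive at active nodes, and that $V_i$ is small.

*Step 2: reading the class.* Applying Lemma 6(a) twice gives

$$\bar z_i=\epsilon_i+o(1)+\frac{\alpha\langle c_i,\xi\rangle}{\Gamma^2\theta(D_i+1)}.$$

Since $\|c_i\|=O(1)$ and $\theta=\omega(\sqrt{\log n}/D)$, w.h.p. $\bar z_i=\epsilon_i+o(1)$ for all $i$.

*Step 3: the term $V_i$.* We have $\|M_i\|_F=O(1)$ and $\|M_i\|=O(D^{-1/2})$. By Gaussian concentration, w.h.p. $\|M_i\xi\|=O(1)$ for all $i$. Hence $\sum_{j\in N_i^*}z_j^2=O(D+\theta^{-2})$.

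Given $x$, we may thus write $\operatorname{Cov}_i(z,y)=\langle\zeta_i,y\rangle$, with

$$\|\zeta_i\|^2=O\big(D^{-1}+(D\theta)^{-2}\big)=o(1/\log n).$$

By the Cauchy–Schwarz inequality and chi-square tail bounds, w.h.p. for all $i$,

$$|V_i|=O\big(\lambda^{-1}\|\zeta_i\|(r+\log n)\big)=o(\log n).$$

*Step 4: the term $T_i$.* With $Z_j=\sum_{\ell\in N_j\setminus\{i\}}y_\ell$, expand

$$\sum_{j\in N_i^*}\tilde y_j(y_j-\bar y_i)=\sum_{j\in N_i}\frac{y_j(y_j+\lambda Z_j)}{1+\lambda D_j}+y_i\sum_{j\in N_i}\frac{\lambda y_j}{1+\lambda D_j}+y_i\tilde y_i-\langle c_i,y\rangle\bar y_i .$$

After multiplication by $\rho_i$, the first sum is the form of $B_i$ with rows rescaled by $1+o(1)$. Each of the other three terms becomes a rank-one form of norm $O(1/(\lambda\sqrt D))$. By Lemma 6(d), the second term of $T_i(y)$ is the form of $R_i$ up to a negligible matrix. So Lemma 7 applies to $T_i(y)$, with no linear or constant term.

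For $T_i^0$, let $P_i$ be the orthogonal projection onto the vectors that are supported on $N_i^*$ and sum to zero. Then $T_i^0=\beta_i\langle\Gamma^{-1}P_iM_ix,\,P_ix\rangle$. By Lemma 6(a),

$$P_ix=v_i+\alpha P_i\xi,\qquad\Gamma^{-1}P_iM_ix=v_i+o(\sqrt\kappa\,\theta)+\alpha\Gamma^{-1}P_iM_i\xi .$$

The matrix $P_iM_i$ has norm $o(1)$, Frobenius norm $O(1)$, and trace $O(\lambda^{-1})=o(\log n)$. Hence (4) gives, for bounded $t$,

$$\log\mathbb E\,e^{-tT_i^0}=-\big(t-\tfrac{\alpha^2t^2}{2}\big)\kappa_{\epsilon_i}\theta^2+o(\log n).$$

The $r+1$ summands of $T_i$ are independent. Taking $t=\pm1/4$ shows that w.h.p. $|T_i|=O(\log n)$ for all $i$. Taking $t=1$ at an active node gives

$$\mathbb P\big(T_i\le\tfrac\delta4\log n\big)\le n^{\delta/4+o(1)}\exp\Big(-\tfrac12\big[r(\lambda^{-2}+\log2)+\kappa\theta^2\big]\Big)\le n^{-1-\delta/4+o(1)}.$$

By a union bound, w.h.p. $T_i>\frac\delta4\log n$ at every active node.

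*Step 5: conclusion.* W.h.p., expression (7) is at least $(\delta/4-o(1))\log n$ at all active nodes, and is $o(\log n)$ in absolute value at all other nodes. Subtract the bias $\frac\delta8\log n$, and change the overall sign if $p<q$. The resulting layer separates. ∎

**Proof of Corollary 3.** The negative statements follow from Theorem 1 and $\kappa\le5nq/3$. The positive statement in (ii) is Theorem 2 with $r=\lceil(1+\delta/2)d_*\rceil$.

For the positive statement in (i), we follow the strategy of Javaloy et al. (2023). Let $x_j=\mu^\top X_j/\|\mu\|$. By Lemma 6(a,b), w.h.p. $\tilde x_j/(\Gamma\theta)=\epsilon_j+o(1)$ for all $j$, so a score can recover both labels by rounding. Give a large score to the pairs with $\epsilon_i\ne0$, $\epsilon_j=0$ and to those with $\epsilon_i=0$, $\epsilon_j=-1$. Give score zero to all other pairs.

As the large score tends to infinity, each node averages $x$ over $\Theta(nq)$ neighbors from a single class. W.h.p. these averages are $-\theta$ on $C_0$ and $0$ elsewhere, up to an error $O(\sqrt{\log n/(nq)})=o(\theta)$. The bias $\theta/2$ then separates. ∎

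**Proof of Corollary 4.** Part (i) is Theorem 2 with $r=1$. In part (ii), the upper bound is Theorem 2 with $r=\lceil3\lambda^2\log n\rceil$. For the lower bound, $\kappa\theta^2\le\frac56\log n$, so by Theorem 1(a) every layer with $H(\lambda^{-2}+\log2)\le\log n$ fails w.h.p. This includes all $H\le\frac12\lambda^2\log n$. ∎
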